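\documentclass[11pt]{amsart}

\usepackage{amssymb, amsfonts, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation-and-remark}[theorem]{Notation and Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{ad-hoc}[theorem]{ }
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\tb}{\tilde{b}}
\newcommand{\ee}{\varepsilon}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

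\title[Norms of free commutators and anticommutators]{The optimal
norm comparison between commutators and anticommutators of free
selfadjoint random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how close two freely independent selfadjoint elements
$a,b$ of a $C^{*}$-probability space with faithful state can come to
anticommuting. The norm of $ab-ba$ is at most the diameter of the
spectrum of $ab+ba$. Hence $\|ab-ba\| \leq 2\|ab+ba\|$ and
$\|ab\| \leq \frac32 \|ab+ba\|$, and these constants are optimal.
We also show that $\|ab-ba\|$ is twice the least numerical radius of
$(a-\alpha)(b-\beta)$, for real $\alpha$ and $\beta$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Free commutators and free anticommutators.}

$\ $

\noindent
Throughout the paper, $(\cA,\varphi)$ is a $C^{*}$-probability space
with $\varphi$ faithful, and $a,b \in \cA$ are selfadjoint and freely
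independent.

The distribution of $i(ab-ba)$ was found by Nica and Speicher
\cite{NiSp1998}. If $a$ and $b$ have symmetric distributions, then
$ab+ba$ has the same distribution as $i(ab-ba)$. Without symmetry
the anticommutator is much harder to describe. Analytic equations for
it were given by Vasilchuk \cite{Va2003}. Fevrier, Mastnak, Nica and
Szpojankowski \cite{FMNS2020} found its Boolean cumulants, together
with a system of $2\times 2$ matrix equations for their generating
series. Its free cumulants were then found by Perales \cite{Pe2021},
and the matrix equations were extended to all polynomials by Lehner
and Szpojankowski \cite{LeSz2023}.

The last example of \cite{FMNS2020} contrasts the two operations.
When $a$ and $b$ have distribution $\frac12(\delta_0+\delta_2)$, the
spectrum of $i(ab-ba)$ is $[-2,2]$ and that of $ab+ba$ is $[-1,8]$.
So the anticommutator is at least as large as the commutator in this
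example, as it is in the symmetric case. In the $2$-norm this always
happens:
\[
\|ab+ba\|_2^2-\|ab-ba\|_2^2 = 4\varphi(abab)
= 4\bigl(\varphi(a^2)\varphi(b)^2+\varphi(a)^2\sigma_b^2\bigr)\geq 0,
\]
where $\sigma_b$ is the standard deviation of $b$.

\subsection{Can free random variables almost anticommute?}

$\ $

\noindent
We ask for the corresponding comparison in the operator norm. For
general selfadjoint operators there is none, since two Pauli matrices
anticommute. For free variables, the evidence above suggests that
$\|ab-ba\|\leq\|ab+ba\|$. This is false, and the correct constant
is $2$.

\begin{theorem} \label{thm:main}
Let $a,b$ be freely independent selfadjoint elements of a
$C^{*}$-probability space with faithful state. Then
\begin{equation} \label{eqn:main}
\|ab-ba\| \leq \diam\spec(ab+ba).
\end{equation}
In particular $\|ab-ba\|\leq 2\|ab+ba\|$. Neither the constant $1$ in
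\eqref{eqn:main} nor the constant $2$ can be lowered.
\end{theorem}

\begin{corollary} \label{cor:xy}
In the same framework, for all $x,y\in\bR$ one has
\begin{equation} \label{eqn:xy}
\|x\,ab+y\,ba\|\leq \Bigl(\frac{|x+y|}{2}+|x-y|\Bigr)\|ab+ba\|,
\end{equation}
and the constant is optimal for each pair $(x,y)$. In particular
$\|ab+ba\|\geq\frac23\|ab\|$.
\end{corollary}

All these constants are approached when $b$ has distribution
$\frac12(\delta_{-1}+\delta_1)$ and $a$ is close to $p-\frac14$, with
$p$ a projection of small trace (Example \ref{ex:sharp}).

\subsection{Symmetrizing only one of the variables.}

$\ $

\noindent
Take free variables $a_1,a_2,b_1,b_2$ in a tracial
$W^{*}$-probability space, where $a_1,a_2$ are distributed as $a$ and
$b_1,b_2$ are distributed as $b$. We identify $a,b$ with $a_1,b_1$,
and put
\[
\ta := a_1-a_2, \qquad \tb := b_1-b_2 .
\]
These two elements have symmetric distributions. The element
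$\ta b+b\ta$ is a difference of two selfadjoint operators, each with
the same spectrum as $ab+ba$. The same holds for $a\tb+\tb a$.
Both therefore have norm at most $\diam\spec(ab+ba)$, and
\eqref{eqn:main} follows from the next statement.

\begin{theorem} \label{thm:symm}
In the framework of Theorem \ref{thm:main}, one has
\[
\|ab-ba\|\leq\max\bigl(\,\|\ta b+b\ta\|,\ \|a\tb+\tb a\|\,\bigr).
\]
\end{theorem}

\begin{remark} \label{rem:history}
We have not found the question of Section 1.2 in the literature.
Here is what earlier work gives for it.

(1) The existence of some constant is easy. It can be extracted from
the Khintchine and Rosenthal inequalities of \cite{RiXu2006,JuPaXu2007}.
Alternatively, a conditional expectation and the symmetric case of
\cite{NiSp1998} give
\[
\|ab-ba\|\leq\|\ta\tb-\tb\ta\|=\|\ta\tb+\tb\ta\|\leq 4\|ab+ba\| .
\]
Each symmetrization costs a factor $2$, so for the optimal constant we
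can afford only one. The equality of distributions used in the middle
step is then no longer available, and Theorem \ref{thm:symm} replaces it.

(2) Exact variational formulas for norms of free operators go back to
Akemann and Ostrand \cite{AkOs1976}. They were developed by Lehner
\cite{Le1999}, and recently by Parmaksiz and van Handel
\cite{PavH2025}. These works concern Haar unitaries and semicircular
families, whereas we need an estimate which is uniform over all pairs
of distributions. We borrow from them the use of Schur complements at
a real point beyond the spectrum.
\end{remark}

\subsection{The norm of the free commutator.}

$\ $

\noindent
Adding scalars to $a$ and $b$ does not change their commutator, so
Theorem \ref{thm:main} can only have a converse up to translations.
Such a converse comes from the following identity, which resembles
Stampfli's formula for the norm of a derivation \cite{St1970}. We
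write $w(T)=\sup_{\|\xi\|=1}|\langle T\xi,\xi\rangle|$ for the
numerical radius.

\begin{theorem} \label{thm:radius}
In the framework of Theorem \ref{thm:main}, one has
\[
\|ab-ba\| = 2\min_{\alpha,\beta\in\bR} w\bigl((a-\alpha)(b-\beta)\bigr).
\]
\end{theorem}

\begin{corollary} \label{cor:two-sided}
In the same framework,
\[
\tfrac12\|ab-ba\|\leq
\inf_{\alpha,\beta\in\bR}
\|(a-\alpha)(b-\beta)+(b-\beta)(a-\alpha)\|\leq\|ab-ba\| ,
\]
and both constants are optimal.
\end{corollary}

\subsection{Organization of the paper.}

$\ $

\noindent
Section 2 reviews background and attaches some parameters to an
interval which contains the support of a distribution; we call such
an interval a frame. In Section 3, a number larger than the norm of a
free commutator or anticommutator is shown to produce a pair of frames.
Section 4 goes back from frames to a bound on the commutator, and proves
Theorem \ref{thm:radius}. Section 5 contains the main estimate, which
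is the proof of Theorem \ref{thm:symm}. In Section 6 we give the
extremal example and finish the proofs of the other statements.

\section{Background and Notation}

All the inequalities and identities stated above are immediate if $a$
or $b$ is a scalar. From now on we assume that neither is.

\subsection{The free product Hilbert space.}

$\ $

\noindent
Since $\varphi$ is faithful, norms and spectra of polynomials in $a,b$
depend only on the distributions $\mu_a,\mu_b$. We may thus use the
standard model from \cite{VoDyNi1992}. Put
$\cH_a^{\circ}=L^2(\mu_a)\ominus\bC 1$ and
$\cH_b^{\circ}=L^2(\mu_b)\ominus\bC 1$. Let $\cH$ be the direct sum of
$\bC\Omega$ and of all alternating tensor products of these two spaces,
with $a,b$ acting on the left. Inner products are linear in the first
argument. We will use two decompositions of $\cH$.

\begin{notation-and-remark} \label{rem:fock}
(1) Let $P$ be the projection onto the tensors whose \emph{first}
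letter is in $\cH_a^{\circ}$, and let $P^{\perp}=1-P$. Then $\cH$
identifies with $L^2(\mu_a;P^{\perp}\cH)$. Here $a$ becomes
multiplication by the variable $t$, and $P^{\perp}$ becomes integration
against $\mu_a$. In the corresponding picture for $b$, integration is
the projection onto $\bC\Omega\oplus P\cH$.

(2) Let $\cK_a$ be the closed span of the tensors whose \emph{last}
letter is in $\cH_a^{\circ}$, and define $\cK_b$ likewise. Then
$\cH=\bC\Omega\oplus\cK_a\oplus\cK_b$. The operator $a$ preserves
$\bC\Omega\oplus\cK_a$ and $\cK_b$, while $b$ preserves
$\bC\Omega\oplus\cK_b$ and $\cK_a$. This is the splitting of a free
product into two Boolean independent branches, as in \cite{Lc2007}.

(3) One has $\cK_a=(\bC\Omega\oplus\cK_b)\otimes\cH_a^{\circ}$. Fix an
orthonormal basis $(\chi_i)$ of $\cH_a^{\circ}$, and write
$\xi\in\bC\Omega\oplus\cK_a$ as
\[
\xi=x\Omega+\sum_i\eta_i\otimes\chi_i,
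\qquad \eta_i=x_i\Omega+\eta_i', \quad \eta_i'\in\cK_b .
\]
The component of $\xi$ in $L^2(\mu_a)$ is $f=x+\sum_i x_i\chi_i$.
If $tf=y+\sum_i y_i\chi_i$, then
\begin{equation} \label{eqn:action}
a\xi=y\Omega+\sum_i(y_i\Omega+a\eta_i')\otimes\chi_i,
\qquad b(\eta_i\otimes\chi_i)=(b\eta_i)\otimes\chi_i .
\end{equation}
\end{notation-and-remark}

\subsection{Review of transforms.}

$\ $

\noindent
Let $\mu$ be a compactly supported probability measure on $\bR$, with
mean $m$ and variance $\sigma^2>0$. Put
$F_\mu(z)=\bigl(\int(z-t)^{-1}d\mu(t)\bigr)^{-1}$. There is a positive
measure $\varrho$ of mass $\sigma^2$, supported in the convex hull of
$\supp\mu$, such that
\begin{equation} \label{eqn:nevanlinna}
E_\mu(z):=z-F_\mu(z)=m+\int\frac{d\varrho(x)}{z-x}
\end{equation}
(cf. \cite{Ma1992}). The moments of $\varrho$ are the Boolean cumulants
of $\mu$ of orders $2,3,\ldots$. On each of the two half-lines outside
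the convex hull of $\supp\mu$, the function $E_\mu$ decreases and
$F_\mu$ increases.

We will also use the subordination theorem of Voiculescu and Biane
\cite{Vo1993,Bi1998}. Let $x_1,x_2$ be free selfadjoint elements of a
tracial $W^{*}$-probability space, and let $\bE_k$ be the conditional
expectation onto $W^{*}(x_k)$. Then there are analytic functions
$\omega_1,\omega_2$ on the upper half-plane such that
\begin{equation} \label{eqn:subord}
\bE_k\bigl[(z-x_1-x_2)^{-1}\bigr]=(\omega_k(z)-x_k)^{-1},
\qquad \omega_1(z)+\omega_2(z)=z+F_{x_1+x_2}(z).
\end{equation}
At a real $z>\|x_1+x_2\|$, these conditional expectations are positive
and invertible. So \eqref{eqn:subord} extends by continuity to such
$z$, with $\omega_k(z)>\max\spec(x_k)$.

\subsection{Frames.}

\begin{definition} \label{def:frame}
Let $\mu$ be as in Section 2.2. A \emph{frame} for $\mu$ (or for a
variable with distribution $\mu$) is a bounded open interval
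$I=(z_-,z_+)$ containing $\supp\mu$. Write $z_\pm=c\pm\ell$, and call
$c$ the \emph{centre} and $\ell$ the \emph{radius} of $I$.

Let $k(t)=(z_+-t)(t-z_-)$, and let $\nu$ be the probability measure
proportional to $k^{-1}d\mu$. The mean $\alpha$ of $\nu$ is the
\emph{pivot} of $I$, and the standard deviation $s$ of $\nu$ is the
\emph{deviation} of $I$. The \emph{ratio} $r>0$ and the \emph{level}
$\tau$ of $I$ are defined by
\begin{equation} \label{eqn:ratio}
s^2=r^2k(\alpha)=r^2\bigl(\ell^2-(\alpha-c)^2\bigr),
\qquad \tau=\frac{r^2}{1-r^2}.
\end{equation}
Since $k(\alpha)-s^2=\int k\,d\nu>0$, we have $r<1$. The frame is
\emph{balanced} if $\alpha=c$; in that case $s=r\ell$.
\end{definition}

\begin{lemma} \label{lem:frame}
With the above notation, the following hold.

(1) $F_\mu(z_\pm)=(1-r^2)(z_\pm-\alpha)$. In particular, $I$ is
balanced if and only if $F_\mu(z_\pm)=\pm f$ for some $f>0$, and then
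$\tau=(\ell-f)/f$.

(2) $r^2=\int\bigl(\ell^2-(x-c)^2\bigr)^{-1}d\varrho(x)$. In
particular $\sigma\leq r\ell$.

(3) If $\mu$ has finite support, then it has balanced frames of every
level $\tau>0$.
\end{lemma}

\begin{proof}
We have $d\mu=k\,d\nu/\bigl((1-r^2)k(\alpha)\bigr)$. Integrating
$(z_\pm-t)^{-1}$ gives (1). It follows that
$E_\mu(z_+)-E_\mu(z_-)=2r^2\ell$, and comparison with
\eqref{eqn:nevanlinna} gives (2).

For (3), note that $F_\mu$ tends to $0$ at the extreme atoms. So for
each $f>0$ there is a unique frame with $F_\mu(z_\pm)=\pm f$, and it
depends continuously on $f$. Its level is
$(\ell-f)/f=(E_\mu(z_+)-E_\mu(z_-))/(2f)$. This tends to $\infty$ as
$f\to0$, and to $0$ as $f\to\infty$.
\end{proof}

\section{The frames associated to a point beyond the spectrum}

The next proposition is a real-variable counterpart of the matrix
system in \cite[Theorem 6.1]{FMNS2020}, and can be viewed as an
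instance of operator-valued subordination \cite{BeMaSp2017}. The
quadratic polynomials $h_a,h_b$ in its proof correspond to those
in \cite[Example 1.7]{LeSz2023}. We need positivity statements for
all $\lambda$ above the norm, so we give a direct proof.

\begin{proposition} \label{prop:frames}
Let $\zeta\in\bC$ have $|\zeta|=1$, put $\gamma=\Real\zeta$, and let
$\lambda>\|\zeta ab+\bar\zeta ba\|$. Then there are frames $I$ for $a$
and $J$ for $b$, with the same ratio $r$, whose pivots $\alpha,\beta$,
centres $c_I,c_J$ and deviations $s_I,s_J$ satisfy
\begin{equation} \label{eqn:frames}
\alpha-c_I=\frac{\gamma\beta s_I}{r s_J},\qquad
\beta-c_J=\frac{\gamma\alpha s_J}{r s_I},\qquad
\lambda=2\gamma\alpha\beta+s_Is_J\Bigl(r+\frac1r\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Put $X=\zeta ab+\bar\zeta ba$. We minimize the quadratic form of
$\lambda-X$ in stages.

\smallskip

\emph{Step 1. Splitting the form.}
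Write $\Xi\in\cH$ as $x\Omega+\xi'+\eta'$, with $\xi'\in\cK_a$ and
$\eta'\in\cK_b$. Put $\xi=x\Omega+\xi'$ and $\eta=x\Omega+\eta'$, and
let $y=\langle a\xi,\Omega\rangle$ and $z=\langle b\eta,\Omega\rangle$.
By Remark \ref{rem:fock}(2),
\begin{equation} \label{eqn:split}
\langle(\lambda-X)\Xi,\Xi\rangle=L(x,y,z)+q_a(\xi)+q_b(\eta),
\end{equation}
where
\begin{align*}
L(x,y,z)&=\lambda|x|^2-2\Real(\zeta z\bar y),\\
q_a(\xi)&=\lambda\|\xi'\|^2-2\Real\bigl(\zeta\langle b\xi',a\xi\rangle\bigr),\\
q_b(\eta)&=\lambda\|\eta'\|^2-2\Real\bigl(\zeta\langle b\eta,a\eta'\rangle\bigr).
\end{align*}
The form \eqref{eqn:split} is at least $(\lambda-\|X\|)\|\Xi\|^2$.
Since $a,b$ are not scalars, $(x,y,z)$ takes all values in $\bC^3$.
Hence the minima below are attained at vectors depending linearly on
the prescribed data, and they are Hermitian forms in those data.

Let $Q_a(x,y)$ be the minimum of $q_a(\xi)$ for given $x,y$, and let
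$Q_b(x,z)$ be the minimum of $q_b(\eta)$ for given $x,z$. Then
$M:=L+Q_a+Q_b$ is the minimum of \eqref{eqn:split} for given $x,y,z$,
so it is positive definite on $\bC^3$. Put
\[
H_a(x,y)=\min_z\,(L+Q_b),\qquad H_b(x,z)=\min_y\,(L+Q_a),
\]
and let $h_a(t)=H_a(1,t)$ and $h_b(t)=H_b(1,t)$ for $t\in\bR$.

\smallskip

\emph{Step 2. The recursion.}
In the notation of Remark \ref{rem:fock}(3), Equation
\eqref{eqn:action} gives
\[
q_a(\xi)=\sum_i\bigl(L(x_i,y_i,\langle b\eta_i,\Omega\rangle)+q_b(\eta_i)\bigr).
\]
Fix $f\in L^2(\mu_a)$, and minimize \eqref{eqn:split} over $\eta'$ and
all the $\eta_i'$. This can be done term by term, because the
minimizers are linear in the square-summable data $(x_i,y_i)$. By
Parseval's identity, the minimum is
\[
H_a(x,y)+\sum_iH_a(x_i,y_i)=\int h_a|f|^2\,d\mu_a .
\]
It is at least $(\lambda-\|X\|)\|f\|^2$, so $h_a>0$ on $\supp\mu_a$.

Let $g=\int h_a^{-1}d\mu_a$. Let $\alpha$ and $s_I$ be the mean and
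standard deviation of the probability measure
$d\nu_a=(gh_a)^{-1}d\mu_a$. We next minimize over $f$, subject to
$\int f\,d\mu_a=x$ and $\int tf\,d\mu_a=y$. This amounts to projecting
$gh_af$ onto the span of $1$ and $t$ in $L^2(\nu_a)$, and gives
\begin{equation} \label{eqn:schur-a}
g\min_zM=|x|^2+|y'|^2,\qquad y':=(y-\alpha x)/s_I .
\end{equation}
Defining $\nu_b,\beta,s_J$ in the same way, we get
\begin{equation} \label{eqn:schur-b}
g\min_yM=|x|^2+|z'|^2,\qquad z':=(z-\beta x)/s_J .
\end{equation}
The constant $g$ is the same in both equations, since each of them
gives $1/g=\min_{y,z}M(1,y,z)$.

\smallskip

\emph{Step 3. Identifying the coefficients.}
Consider the matrix of $gM$ in the coordinates $(x,y',z')$. By
\eqref{eqn:schur-a} and \eqref{eqn:schur-b}, the principal submatrices
of its inverse indexed by $(x,y')$ and by $(x,z')$ are identity
matrices. Hence, for some $|\omega|<1$,
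\[
gM=|x|^2+\frac{|y'|^2+|z'|^2-2\Real(\omega z'\overline{y'})}{1-|\omega|^2}.
\]
The term in $z\bar y$ of $M$ comes only from $L$, so
$\omega/(1-|\omega|^2)=gs_Is_J\zeta$. Put $r=|\omega|\in(0,1)$ and
$\tau=r^2/(1-r^2)$. Then $\tau/g=rs_Is_J$.

By definition, $H_a+H_b=\min_zM+\min_yM-M+L$. At a real point
$(1,t,t')$ this reads
\begin{multline*}
h_a(t)+h_b(t')=\lambda+\frac1g-2\gamma\alpha\beta
-2\gamma\beta(t-\alpha)-2\gamma\alpha(t'-\beta)\\
-\frac{\tau}{g}\Bigl(\frac{(t-\alpha)^2}{s_I^2}+\frac{(t'-\beta)^2}{s_J^2}\Bigr).
\end{multline*}
We have $\int h_a\,d\nu_a=\int h_b\,d\nu_b=1/g$. Integrating in both
variables gives $\lambda=2\gamma\alpha\beta+(1+2\tau)/g$, which is the
last equation in \eqref{eqn:frames}. Integrating only in $t'$ then gives
\[
h_a(t)=\frac{\tau}{gs_I^2}\Bigl(\frac{s_I^2}{r^2}
-\frac{2\gamma\beta s_I}{rs_J}(t-\alpha)-(t-\alpha)^2\Bigr).
\]
Thus $I=\{h_a>0\}$ is a frame for $a$, whose associated measure is
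$\nu_a$. It has pivot $\alpha$, deviation $s_I$ and ratio $r$, and its
centre is as in \eqref{eqn:frames}. The same argument applies to
$J=\{h_b>0\}$.
\end{proof}

\section{Balanced frames, and the proof of Theorem \ref{thm:radius}}

\subsection{A bound for the numerical radius.}

\begin{proposition} \label{prop:radius}
Let $I,J$ be balanced frames for $a,b$, with centres $\alpha,\beta$
and with the same ratio $r$. Then
\[
\|ab-ba\|\leq 2w\bigl((a-\alpha)(b-\beta)\bigr)\leq s_Is_J\Bigl(r+\frac1r\Bigr).
\]
\end{proposition}

\begin{proof}
The first inequality holds for all real $\alpha,\beta$, because
$(ab-ba)/(2i)$ is the imaginary part of $(a-\alpha)(b-\beta)$. For the
second, translate and rescale so that $\alpha=\beta=0$ and $s_I=s_J=1$.
Let $\nu$ be the measure associated to $I$. Then $1$ and $t$ are
orthonormal in $L^2(\nu)$, and $d\mu_a/d\nu=(1-r^2t^2)/(1-r^2)$.

View $\xi\in\cH$ as a vector-valued function, as in Remark
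\ref{rem:fock}(1). Bessel's inequality in $L^2(\nu)$, applied to
$\xi\cdot d\mu_a/d\nu$, gives
\[
(1-r^2)\bigl(\|P^{\perp}\xi\|^2+\|P^{\perp}a\xi\|^2\bigr)\leq\|\xi\|^2-r^2\|a\xi\|^2 .
\]
The same inequality holds with $(b,P)$ in place of $(a,P^{\perp})$,
since $P$ is dominated by the integration projection for $b$. Adding
the two inequalities, we get
\[
\bigl(r^2\|Pa\xi\|^2+\|Pb\xi\|^2\bigr)
+\bigl(\|P^{\perp}a\xi\|^2+r^2\|P^{\perp}b\xi\|^2\bigr)\leq(1+r^2)\|\xi\|^2 .
\]
The left-hand side is at least $2r|\langle b\xi,a\xi\rangle|
=2r|\langle ab\xi,\xi\rangle|$.
\end{proof}

\begin{ad-hoc}
{\bf Proof of Theorem \ref{thm:radius}.}
We have just noted that $\|ab-ba\|\leq2w((a-\alpha)(b-\beta))$ for all
real $\alpha,\beta$. Let $\lambda>\|ab-ba\|$, and apply Proposition
\ref{prop:frames} with $\zeta=i$. As $\gamma=0$, the two frames are
balanced and $\lambda=s_Is_J(r+1/r)$. Proposition \ref{prop:radius}
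gives $2w((a-\alpha)(b-\beta))\leq\lambda$. The pivots $\alpha,\beta$
lie in the convex hulls of the spectra of $a,b$, so we can let
$\lambda$ decrease to $\|ab-ba\|$ and take a limit point.
\hfill $\square$
\end{ad-hoc}

\subsection{Balanced frames and symmetrization.}

$\ $

\noindent
By \cite{NiSp1998}, the distribution of the commutator depends only on
the free cumulants of even order of $a$ and $b$, that is, only on
$\mu_{\ta}$ and $\mu_{\tb}$. The next lemma expresses this fact in
terms of frames. For $z>\|\ta\|$, put
\begin{equation} \label{eqn:psi}
\psi_a(z):=\frac{z}{F_{\ta}(z)}-1=\int\frac{t^2}{z^2-t^2}\,d\mu_{\ta}(t).
\end{equation}
This function is positive, and it decreases strictly to $0$. Define
$\psi_b$ likewise.

\begin{lemma} \label{lem:symm}
Let $z>\|\ta\|$. Then $a$ has a balanced frame of level $\psi_a(z)/2$,
whose ratio and deviation satisfy $s(r+1/r)=z$. Consequently, if $b$
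has a balanced frame of level $\psi_a(z)/2$ and deviation $s'$, then
\[
\|ab-ba\|\leq zs' .
\]
\end{lemma}

\begin{proof}
Apply \eqref{eqn:subord} to $x_1=a_1$ and $x_2=-a_2$, and put
$f=F_{\ta}(z)$. The interval $(-\omega_2(z),\omega_1(z))$ is a frame
for $a$, of radius $\ell=(z+f)/2$, and $F_a$ takes the values $-f$ and
$f$ at its endpoints. By Lemma \ref{lem:frame}(1), it is balanced and
has level $(z-f)/(2f)=\psi_a(z)/2$. Moreover
$s(r+1/r)=(1+r^2)\ell=2\ell-f=z$. The last assertion follows from
Proposition \ref{prop:radius}.
\end{proof}

\begin{corollary} \label{cor:crude}
One has $\|ab-ba\|\leq\|\ta\|\sigma_b+\|\tb\|\sigma_a$.
\end{corollary}

\begin{proof}
Let $\tau_a=\frac12\sup\psi_a$ and $\tau_b=\frac12\sup\psi_b$. By
symmetry, assume that $\tau_a\leq\tau_b$. For $0<\tau<\tau_a$, define
$z_a,z_b$ by $\psi_a(z_a)=\psi_b(z_b)=2\tau$. Since $\ta$ has variance
$2\sigma_a^2$, Equation \eqref{eqn:psi} gives
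$z_a^2\leq\|\ta\|^2+\sigma_a^2/\tau$, and similarly for $z_b$. By
Lemma \ref{lem:symm}, $b$ has a balanced frame of level $\tau$ and
deviation $z_br/(1+r^2)\leq z_b\sqrt\tau$. Therefore
\[
\|ab-ba\|^2\leq z_a^2\bigl(\tau\|\tb\|^2+\sigma_b^2\bigr)
\leq\Bigl(\|\ta\|^2+\frac{\sigma_a^2}{\tau}\Bigr)\bigl(\tau\|\tb\|^2+\sigma_b^2\bigr).
\]
At $\tau_*=\sigma_a\sigma_b/(\|\ta\|\|\tb\|)$, the last expression
equals $(\|\ta\|\sigma_b+\|\tb\|\sigma_a)^2$. This settles the case
$\tau_*<\tau_a$. Otherwise let $\tau$ increase to $\tau_a$. Then
$z_a\to\|\ta\|$, and the first inequality gives the smaller bound
$\|\ta\|^2(\tau_*\|\tb\|^2+\sigma_b^2)$.
\end{proof}

\section{Unbalanced frames, and the proof of Theorem \ref{thm:symm}}

The frames produced by an anticommutator are usually not balanced. We
first estimate the cost of replacing such a frame by a balanced one of
lower level. We then show that the symmetrization of the other
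variable pays for this cost, except in a range of parameters where
Corollary \ref{cor:crude} is sufficient.

\subsection{The cost of balancing a frame.}

\begin{lemma} \label{lem:balance}
Let $J$ be a frame for $b$ with ratio $r$, level $\tau$ and radius
$1/r$. Suppose that its pivot exceeds its centre by $\alpha/r$, where
$0\leq\alpha<1$. Let $J'$ be a balanced frame for $b$, with level
$\tau'$ and deviation $s'$.

(1) If $\tau'=\tau/(1+\alpha)$, then $(1+\tau)s'^2\leq1+\tau+\alpha$.

(2) If $\tau'\leq\tau/2$ and $\alpha^2\leq2(\tau-\tau')$, then
$(1+\tau)s'^2\leq1+2\tau+2\tau'$.
\end{lemma}

\begin{proof}
Translate $b$ so that $J=(-1/r,1/r)$. By Lemma \ref{lem:frame}(1),
\[
F_b(\pm1/r)=\pm\frac{r(1\mp\alpha)}{\tau},\qquad
E_b(\pm1/r)=\frac{r\alpha}{\tau}\pm r .
\]
Let $c'$ and $r'$ be the centre and ratio of $J'$. At the endpoints of
$J'$, the function $E_b$ takes the values $c'\pm r's'$, and $F_b$ takes
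the values $\pm f$, where
\[
f=\frac{r's'}{\tau'}=\frac{s'}{\sqrt{\tau'(1+\tau')}} .
\]
Put $f_0=r(1+\alpha)/\tau=(1+\alpha)/\sqrt{\tau(1+\tau)}$. If
$f\geq f_0$, then $J'\supseteq J$ by the monotonicity of $F_b$. The
monotonicity of $E_b$ therefore gives the implication
\begin{equation} \label{eqn:centre}
f\geq f_0\quad\Longrightarrow\quad
\Bigl|c'-\frac{r\alpha}{\tau}\Bigr|\leq r-r's' .
\end{equation}

(1) Here $f_0=r/\tau'$. If $f>f_0$, then $r's'>r$, which contradicts
\eqref{eqn:centre}. So $f\leq r/\tau'$, and
$s'^2\leq r^2(1+\tau')/\tau'=(1+\tau+\alpha)/(1+\tau)$.

(2) Suppose that $(1+\tau)s'^2>1+2\tau+2\tau'$. Then $s'>1$. We use
$\tau\geq2\tau'$, $(1+\alpha)^2\leq2(1+\alpha^2)$ and
$\alpha^2\leq\min(1,2\tau)$ to get
\[
\frac{f^2}{f_0^2}=\frac{\tau(1+\tau)s'^2}{\tau'(1+\tau')(1+\alpha)^2}
>\frac{1+2\tau+2\tau'}{(1+\tau')(1+\alpha^2)}\geq1 .
\]
Put $D=\tau-\tau'$. From \eqref{eqn:centre} and
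$r-r's'\leq r-r'\leq(r^2-r'^2)/r$, it follows that
\begin{equation} \label{eqn:centre2}
|c'|\leq\frac r\tau\Bigl(\alpha+\frac{D}{1+\tau'}\Bigr).
\end{equation}
Lemma \ref{lem:frame}(2), applied to the two frames, says that
\[
\int\frac{d\varrho(x)}{1-r^2x^2}=1=\int\frac{d\varrho(x)}{s'^2-r'^2(x-c')^2},
\]
with both denominators positive on $\supp\varrho$. So there is an $x$
at which the second denominator is at most the first. Hence
\[
s'^2-1\leq\sup_{x\in\bR}\bigl(r'^2(x-c')^2-r^2x^2\bigr)
=\frac{c'^2}{r'^{-2}-r^{-2}}=\frac{c'^2\tau\tau'}{D}.
\]
We insert \eqref{eqn:centre2}, and use $(1+\tau)r^2=\tau$,
$\alpha^2\leq2D$ and $1+\tau'\geq2\sqrt{\tau'}$:
\[
(1+\tau)(s'^2-1)\leq\frac{\tau'}{D}\Bigl(\alpha+\frac{D}{1+\tau'}\Bigr)^2
\leq\Bigl(\sqrt{2\tau'}+\frac{\sqrt D}{2}\Bigr)^2 .
\]
Since $\tau'D\leq\tau^2/4$, the right-hand side is at most
$2\tau'+\tau/\sqrt2+\tau/4<2\tau'+\tau$. This contradicts our
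assumption.
\end{proof}

\subsection{Proof of Theorem \ref{thm:symm}.}

$\ $

\noindent
Both sides of the required inequality are continuous in norm. By
applying to $a_1,a_2,b_1,b_2$ a step function uniformly close to the
identity, we may assume that $\mu_a$ and $\mu_b$ have finite support.
After exchanging $a$ and $b$ if necessary, we may also assume that
\begin{equation} \label{eqn:wlog}
\|\tb\|\sigma_a\leq\|\ta\|\sigma_b .
\end{equation}
We fix $\lambda>\|\ta b+b\ta\|$, and prove that $\|ab-ba\|\leq\lambda$.

\smallskip

\emph{Step 1. Normalization.}
Apply Proposition \ref{prop:frames} to the free pair $\ta,b$, with
$\zeta=1$. We get frames $I=(-v,u)$ for $\ta$ and $J$ for $b$, with
ratio $r$ and level $\tau$. Since $\mu_{\ta}$ is symmetric,
$u,v>\|\ta\|$. Replacing $(a,b)$ by $(-a,-b)$ if necessary, we assume
that the pivot $\alpha$ of $I$ is non-negative. We then multiply $a$
and $b$ by positive constants, and $\lambda$ by their product, so that
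\[
s_I^2=s_J^2=1-\alpha^2 .
\]
These changes preserve \eqref{eqn:wlog}.

By \eqref{eqn:frames} we have $\beta-c_J=\alpha/r$, and then
\eqref{eqn:ratio} shows that $J$ has radius $1/r$. Thus Lemma
\ref{lem:balance} applies to $J$, and Lemma \ref{lem:frame}(2) gives
$\sigma_b\leq1$. For $I$, the same equations give
\[
\frac{2\beta}{r}=2\alpha+v-u,\qquad (u-\alpha)(v+\alpha)=\frac{1-\alpha^2}{r^2}.
\]
Put $e:=uv-1/\tau$. We expand the second relation, and substitute both
relations in $\lambda=2\alpha\beta+(1-\alpha^2)(r+1/r)$. This yields
\begin{equation} \label{eqn:e}
\alpha(v-u)=e-1+\frac{\alpha^2}{\tau}
\end{equation}
and
\begin{equation} \label{eqn:lambda}
\lambda=r(uv+1)=\frac1r+re=\frac{1+\tau+\tau e}{\sqrt{\tau(1+\tau)}} .
\end{equation}

\smallskip

\emph{Step 2. Consequences of the symmetry of $\mu_{\ta}$.}
Write $\psi=\psi_a$. Since $F_{\ta}$ is odd, Lemma \ref{lem:frame}(1)
gives $F_{\ta}(u)=(1-r^2)(u-\alpha)$ and $F_{\ta}(v)=(1-r^2)(v+\alpha)$.
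Thus
\begin{equation} \label{eqn:psi-uv}
\psi(u)=\frac{\tau u+\alpha}{u-\alpha}\geq\tau\geq
\frac{\tau v-\alpha}{v+\alpha}=\psi(v)>0 .
\end{equation}
So $u\leq v$, with equality exactly when $\alpha=0$. By \eqref{eqn:e}
we have $(\tau u+\alpha)(\tau v-\alpha)=\tau(1+\tau)e$, so $e>0$.

The measure $\varrho$ associated to $\mu_{\ta}$ in
\eqref{eqn:nevanlinna} is symmetric. Hence
$zE_{\ta}(z)=\int z^2(z^2-x^2)^{-1}d\varrho(x)$ is non-increasing for
$z>\|\ta\|$. Comparing its values at $u$ and $v$ gives
$u(\tau u+\alpha)\geq v(\tau v-\alpha)$, that is,
$\tau(v-u)\leq\alpha$. Together with \eqref{eqn:e}, this lets us write
\begin{equation} \label{eqn:j}
\tau(v-u)=(1-j)\alpha,\qquad 1-e=\frac{j\alpha^2}{\tau},
\qquad\text{with } 0\leq j<1
\end{equation}
(take $j=0$ if $\alpha=0$). In particular $0<e\leq1$.

We claim that
\begin{equation} \label{eqn:chord}
\tau z^2\leq\tau e+j+\frac{\tau e(1-j)}{\psi(z)}
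\qquad\text{for } u\leq z\leq v .
\end{equation}
Indeed, \eqref{eqn:j} and $uv=e+1/\tau$ give the polynomial identity
\[
\Bigl(z^2-e-\frac j\tau\Bigr)(\tau z+\alpha)-e(1-j)(z-\alpha)
=(z-u)(z+v)(\tau z+j\alpha).
\]
Evaluating at $u$ and at $-v$, and using \eqref{eqn:psi-uv}, we see
that \eqref{eqn:chord} is an equality at $z=u$ and at $z=v$. Now regard
$\psi$ as a function of $z^2$. By \eqref{eqn:psi} and the
Cauchy--Schwarz inequality, its derivatives in that variable satisfy
$2(\psi')^2\leq\psi\psi''$. So $1/\psi$ is concave in $z^2$, and
\eqref{eqn:chord} follows.

\smallskip

\emph{Step 3. Choice of a level.}
Let $z\in[u,v]$. By Lemma \ref{lem:frame}(3), $b$ has a balanced frame
of level $\tau'=\psi(z)/2$. Let $s'$ be its deviation, and put
\[
Z=\tau z^2,\qquad S=(1+\tau)s'^2 .
\]
Lemma \ref{lem:symm} gives $\|ab-ba\|^2\leq ZS/(\tau(1+\tau))$. In view
of \eqref{eqn:lambda}, it is enough to find $z$ such that
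\begin{equation} \label{eqn:goal}
ZS\leq(1+\tau+\tau e)^2 .
\end{equation}
There are three cases. In the first we argue directly, and in the other
two we prove \eqref{eqn:goal}.

\smallskip

\emph{Case 1: $\lambda\geq2u$.}
By Corollary \ref{cor:crude} and \eqref{eqn:wlog},
\[
\|ab-ba\|\leq2\|\ta\|\sigma_b\leq2u\leq\lambda .
\]

\emph{Case 2: $\alpha^2\leq\tau(2-e)$.}
Take $z=\sqrt{uv}$, so that $Z=1+\tau e$. Since $j<1$, inequality
\eqref{eqn:chord} gives $2\tau'=\psi(z)\leq\tau e$. Hence
$\tau'\leq\tau/2$ and $\alpha^2\leq2(\tau-\tau')$. Lemma
\ref{lem:balance}(2) gives $S\leq1+2\tau+\tau e$, and so
\[
ZS\leq(1+\tau e)(1+2\tau+\tau e)=(1+\tau+\tau e)^2-\tau^2 .
\]

\emph{Case 3: $\lambda<2u$ and $\alpha^2>\tau(2-e)$.}
Put $d=\tau(v-u)=(1-j)\alpha$. We first show that
\begin{equation} \label{eqn:d}
d\leq 3r/2 .
\end{equation}
From \eqref{eqn:lambda} and $\lambda<2u$ we get $v<2/r-1/u$ and
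$u>1/(2r)$. If $r<1/3$, the latter inequality gives
$u+1/u>1/(2r)+2r$. If $r\geq1/3$, then $1/(2r)+3r/2\leq2\leq u+1/u$.
In both situations,
\[
v-u<\frac2r-\Bigl(u+\frac1u\Bigr)\leq\frac2r-\frac1{2r}-\frac{3r}{2}=\frac{3r}{2\tau},
\]
which proves \eqref{eqn:d}.

Next, $\alpha>\sqrt\tau$ and $u^2\leq uv\leq(1+\tau)/\tau$. Hence
\[
\psi(u)=\tau+\frac{\alpha(1+\tau)}{u-\alpha}\geq2\tau .
\]
Since $\psi(v)\leq\tau$, we can choose $z\in[u,v]$ with
$\psi(z)=2\tau/(1+\alpha)$. For this choice, \eqref{eqn:chord} and
Lemma \ref{lem:balance}(1) give
\[
Z\leq\tau e+j+\frac{e(1-j)}{2}+\frac{ed}{2},\qquad S\leq1+\tau+\alpha .
\]
By \eqref{eqn:j} and the hypothesis on $\alpha$, we have
$j(2-e)\leq1-e$. Equivalently, $j\leq(1-e)(1-j)$. This implies
$j+e(1-j)/2\leq1/2$ and $\alpha=d+j\alpha\leq(2-e)d$. Therefore
\begin{equation} \label{eqn:amgm}
2\sqrt{ZS}\leq\frac32Z+\frac23S\leq\frac{17+(8+18e)\tau+(16+e)d}{12}.
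\end{equation}
Finally, $\tau\geq r^2+r^4\geq\frac32r^2-\frac1{16}$. Using
\eqref{eqn:d}, we get
\[
7+16\tau\geq6+24r^2\geq24r\geq16d,\qquad
7+22\tau\geq\tfrac{45}{8}+33r^2\geq26r\geq17d .
\]
We combine these with weights $1-e$ and $e$, and find
$(16+e)d\leq7+(16+6e)\tau$. So the right-hand side of
\eqref{eqn:amgm} is at most $2(1+\tau+\tau e)$. This proves
\eqref{eqn:goal}, and the theorem.
\hfill $\square$

\section{Examples, and optimality of the constants}

\subsection{The extremal example.}

\begin{example} \label{ex:sharp}
Let $p,q$ be free projections with $\varphi(p)=\ee\in(0,\frac12)$ and
$\varphi(q)=\frac12$. Put
\[
\delta=\sqrt{\ee(1-\ee)},\qquad \theta=\frac14+\frac\delta2,
\qquad a=p-\theta,\qquad b=2q-1 .
\]
The spectrum of $pqp$ in $p\cA p$ is $[\frac12-\delta,\frac12+\delta]$
(see \cite[Example 3.6.7]{VoDyNi1992}). So the spectrum of $pbp$ in
$p\cA p$ is $[-2\delta,2\delta]$, which contains $0$. As $b^2=1$,
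\begin{equation} \label{eqn:ex1}
\|ab-ba\|^2=\|pb(1-p)\|^2=\|p-(pbp)^2\|=1 .
\end{equation}
On the other hand, $ab+ba=2\bigl(qaq-(1-q)a(1-q)\bigr)$. We have
$0\leq qpq\leq2\theta q$, hence $\|qaq\|\leq\theta$. The same holds
with $1-q$ in place of $q$. Thus
\begin{equation} \label{eqn:ex2}
\|ab+ba\|\leq2\theta=\tfrac12+\delta .
\end{equation}
\end{example}

\begin{ad-hoc}
{\bf Proof of Theorem \ref{thm:main}.}
Inequality \eqref{eqn:main} was deduced from Theorem \ref{thm:symm} in
Section 1.3, and $\diam\spec(ab+ba)\leq2\|ab+ba\|$. In Example
\ref{ex:sharp} we have $\|ab-ba\|=1$ and $2\|ab+ba\|\leq1+2\delta$.
Letting $\ee\to0$ shows that both constants are optimal.
\hfill $\square$
\end{ad-hoc}

\begin{ad-hoc}
{\bf Proof of Corollary \ref{cor:xy}.}
The inequality follows from Theorem \ref{thm:main} and the identity
\[
x\,ab+y\,ba=\frac{x+y}{2}(ab+ba)+\frac{x-y}{2}(ab-ba).
\]
In Example \ref{ex:sharp}, the norm of $x\,ab+y\,ba$ is at least that of
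\[
p(x\,ab+y\,ba)bp=\bigl(x-(x+y)\theta\bigr)p+y(pbp)^2 .
\]
The latter norm tends to $|3x-y|/4$ as $\ee\to0$. Taking adjoints
exchanges $x$ and $y$, so
\[
\liminf_{\ee\to0}\|x\,ab+y\,ba\|\geq\frac{\max(|3x-y|,|3y-x|)}{4}
=\frac{|x+y|+2|x-y|}{4}.
\]
Together with \eqref{eqn:ex2}, this proves optimality.
\hfill $\square$
\end{ad-hoc}

\subsection{Symmetric examples.}

\begin{ad-hoc}
{\bf Proof of Corollary \ref{cor:two-sided}.}
The lower bound is Theorem \ref{thm:main}, applied to $a-\alpha$ and
$b-\beta$. It is optimal by \eqref{eqn:ex1} and \eqref{eqn:ex2}. The
upper bound follows from Theorem \ref{thm:radius}, since
$\|T+T^{*}\|\leq2w(T)$.

To see that the upper bound is optimal, let $a,b$ have symmetric
distributions, and write $\{x,y\}=xy+yx$. For all real $\alpha,\beta$,
\[
4\{a,b\}=\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,
\{\epsilon a-\alpha,\epsilon'b-\beta\},
\]
and the four summands have the same norm. So the infimum in the
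corollary equals $\|ab+ba\|$. By \cite{NiSp1998}, this is $\|ab-ba\|$.
\hfill $\square$
\end{ad-hoc}

\begin{example}
The proof of Theorem \ref{thm:radius} shows that $\|ab-ba\|$ is the
infimum of $s_Is_J(r+1/r)$ over pairs of balanced frames with a common
ratio. As a check, let $a,b$ be standard semicircular. The balanced
frames are the intervals $(-z,z)$ with $z=\sqrt\tau+1/\sqrt\tau$ and
$0<\tau<1$. Such a frame has level $\tau$ and deviation
$\sqrt{1+\tau}$. Hence
\[
\|ab-ba\|^2=\inf_{0<\tau<1}\frac{(1+\tau)(1+2\tau)^2}{\tau}=\frac{11+5\sqrt5}{2},
\]
which agrees with the support found in \cite{NiSp1998}.
\end{example}

\end{document}
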